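# Optimal Classifier Aggregation for All Losses at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balsubramani and Freund showed how to aggregate an ensemble minimax optimally, using unlabeled data and error bounds, once a loss has been chosen. Their solution for one loss can be arbitrarily bad for another. We determine the price of not knowing the loss. On $n$ test examples, a single vector of forecasts, computable in polynomial time, is within a factor $O(\sqrt{\log n/\log\log n})$ of minimax for every nonnegative loss simultaneously. This factor is optimal, even if each loss may apply its own sigmoid to a common score. No maximum entropy principle attains it, because an optimal forecast must sometimes violate the known constraints. We also settle the general robust prediction problem, with $K$ labels and an arbitrary set of joint distributions. There the optimal factor for bounded losses, at additive resolution $\epsilon$, is $\Theta_K(\log^{(K-1)/2}(1/\epsilon))$.

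## 1 Introduction

Suppose that an ensemble of classifiers has voted on an unlabeled test set, and that we have a bound on the error of each one. Balsubramani and Freund [BF15, BF16] found the best worst-case way to combine the votes. It applies a sigmoid to a weighted vote, and both the sigmoid and the weights depend on the loss.

Predictions, however, are often published once and then used by people with different costs. Can one aggregate be nearly minimax for all of them?

If the true label probabilities were known, publishing them would be optimal for everyone. Error bounds only confine these probabilities to a set, and each loss has its own worst case in that set. The same difficulty runs through robust decision theory, where each loss has its own maximum entropy distribution [GD04]. We show that the dependence on the loss can be removed at a small price, and we find the exact order of that price.

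### 1.1 Preliminaries

The matrix $\mathbf F\in\mathbb R^{p\times n}$ holds the predictions of $p$ ensemble members on $n$ test examples. The vector $\mathbf b$ holds lower bounds on their correlations with the labels. Let $\eta_j$ be the probability that example $j$ has label $+1$. We know only that $\eta$ lies in
$$Z=\Big\{\eta\in[0,1]^n:\ \tfrac1n\mathbf F(2\eta-\mathbf 1)\ge\mathbf b\Big\},$$
which we assume is nonempty. Write $\eta(S)=\sum_{j\in S}\eta_j$.

As in [BF16, Sec. 3.4], members may be specialists that abstain at random. In particular, a constraint $\sum_jw_j\eta_j\le1$ with $w\ge0$ is an error bound on a specialist that only predicts $-1$.

### 1.2 Loss Functions

A *loss* is a pair of continuous functions $\ell_\pm:[-1,1]\to[0,\infty]$ that are finite on $(-1,1)$. We assume no convexity, smoothness or boundedness. With the convention $0\cdot\infty=0$, define
$$\ell(u,g)=u\,\ell_+(g)+(1-u)\,\ell_-(g),\qquad H(u)=\min_g\ell(u,g).$$
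A user who is given the forecast $q\in(0,1)$ plays any minimizer $g_\ell(q)$ of $\ell(q,\cdot)$. For $q\in\{0,1\}$, the user plays a limit point of these responses.

The basic example is the *cost-weighted loss* with threshold $t$, which charges $t$ for a false positive and $1-t$ for a false negative. Its function $H$ is $H_t(u)=\min\{u(1-t),\,t(1-u)\}$. The following is a form of Schervish's representation [S89].

**Lemma 1.** *Every loss has a measure $\omega$ on $(0,1)$ and an affine function $\alpha\ge0$ such that, for all $u,q\in[0,1]$,*
$$H(u)=\alpha(u)+\int H_t(u)\,\omega(dt),\tag{1}$$
$$\ell(u,g_\ell(q))\le\alpha(u)+\int\Big[t(1-u)\mathbf 1\{q\ge t\}+(1-t)u\,\mathbf 1\{q\le t\}\Big]\omega(dt).\tag{2}$$

### 1.3 Minimax Formulation

A predictor who knows the loss can guarantee the value found in [BF16]:
$$V_\ell=\min_{\mathbf g\in[-1,1]^n}\ \max_{\eta\in Z}\ \frac1n\sum_j\ell(\eta_j,g_j).$$
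Our predictor must publish a *forecast* $\mathbf q\in[0,1]^n$ before the loss is chosen. A user with loss $\ell$ then has worst-case loss
$$R_\ell(\mathbf q)=\max_{\eta\in Z}\ \frac1n\sum_j\ell(\eta_j,g_\ell(q_j)).$$
The *price* of $\mathbf q$ is the least $\rho$ such that $R_\ell(\mathbf q)\le\rho V_\ell$ for every loss. Our contributions are as follows.

1. The optimal price in the worst case is $\Theta(\sqrt{\log n/\log\log n})$, and it can be attained in polynomial time (Sections 2.1 and 2.2).
2. The minimax solution for any one smooth, strictly proper loss has unbounded price. Forecasts chosen from $Z$ can be forced to pay the square of the optimal price (Section 2.3).
3. For any fixed number of labels and arbitrary uncertainty about the joint distribution, we again find the optimal price up to constants (Section 3).

## 2 Results for Binary Classification

Let $\Lambda(N)=\sqrt{\log N/\log\log N}$ for $N\ge16$, and let $\Lambda(N)=\Lambda(16)$ for smaller $N$.

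### 2.1 Solution of the Game

**Theorem 2.** *There is a universal constant $C$ with the following property. For every ensemble and every $\epsilon\in[0,1]$, one can compute in polynomial time a forecast $\mathbf q$ such that, for every loss,*
$$R_\ell(\mathbf q)\le C\,\Lambda\big(\min\{n,1/\epsilon\}\big)\,V_\ell+C\epsilon H(\tfrac12).$$

With $\epsilon=0$, the price is $O(\Lambda(n))$. With $\epsilon>0$, the bound does not grow with the test set, and the additive term is an $O(\epsilon)$ fraction of the loss of predicting a fair coin. Neither bound depends on the size of the ensemble.

Since the predictors of [BF16] have the form "sigmoid of a score", one might hope to do better by publishing a score and letting each user choose the sigmoid. This does not help.

**Theorem 3.** *There is a universal $c>0$ such that, for all large $n$, some ensemble of $O(\log n)$ specialists on $n$ examples has the following property. For every score vector $\mathbf s\in\mathbb R^n$, possibly random, there are a smooth proper loss $\ell$ and an $\eta\in Z$ with*
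$$\mathbb E\ \inf_{\psi}\ \frac1n\sum_j\ell(\eta_j,\psi(s_j))\ \ge\ c\,\Lambda(n)\,V_\ell>0.$$
*The infimum is over all nondecreasing $\psi:\mathbb R\to[-1,1]$.*

The losses in this lower bound satisfy Assumption 1 of [BF16]. Taking $\mathbf s=\mathbf q$ shows that Theorem 2 is optimal.

### 2.2 Ensemble Aggregation Algorithm

First let $\eta^0$ maximize $\sum_j\eta_j(1-\eta_j)$ over $Z$, and put $A=\{j:\eta^0_j\le\frac12\}$. We describe the forecast on $A$, where it takes values in $[0,\frac12]$. The other examples are treated in the same way, with the two labels exchanged.

**Definition 4 (Shortlists).** A *shortlist of size $s$* is a vector $u\in[0,1]^A$ with $\sum_ju_j\le s$. It *names* the examples with $u_j\ge\frac12$. Define the missed mass, the tail and the truncated mass by
$$\operatorname{miss}(u,\eta)=\sum_{j\in A}(1-u_j)\eta_j,\qquad \tau_s(\eta)=\min_{u\text{ of size }s}\operatorname{miss}(u,\eta),\qquad \phi_t(\eta)=\sum_{j\in A}\min\{\eta_j,t\}.$$

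Set
$$N=\min\{n,1/\epsilon\},\qquad \lambda=1+\lceil\Lambda(N)\rceil,\qquad M=2+\lceil\log_\lambda N\rceil,$$
so that $\lambda+M/\lambda=O(\Lambda(N))$. Let $s_0=\lfloor\epsilon n\rfloor$ and $s_k=\lambda^k(s_0+1)$ for $1\le k<M$. Then $s_{M-1}\ge n$.

**Lemma 5.** *There are $\eta^*\in Z$ and shortlists $u^k$ of size $s_k$, for $0\le k<M$, such that for all $\eta\in Z$ and all weights $w_k\in[0,\infty]$,*
$$\sum_kw_k\operatorname{miss}(u^k,\eta)\le M\max_k\,w_k\,\tau_{s_k}(\eta^*).$$

The point $\eta^*$ maximizes the concave function $\sum_k\log\tau_{s_k}(\eta)$, omitting tails that vanish on all of $Z$.

**Learning:** *Compute two families of shortlists.* The *shared* shortlists are those of Lemma 5. There is also a *private* shortlist of each size $0,1,2,4,\dots,2^{\lceil\log_2n\rceil}$, chosen to minimize $\max_{\eta\in Z}\operatorname{miss}(u,\eta)$.

**Prediction:** *Convert shortlist sizes into probabilities.* Let $r_j$ be the least size of a computed shortlist that names $j$, with $r_j=\infty$ if there is none. Put
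$$\beta(t)=s_0+\lambda\,\frac{\phi_t(\eta^*)}{t},\qquad q_j=\max\big\{t\in(0,\tfrac12]:\ r_j\le3\beta(t)\big\},$$
with $q_j=0$ if the set is empty. The function $\beta$ is continuous and nonincreasing. It limits the number of positive predictions made at threshold $t$.

### 2.3 Examples Where Maximum Entropy Fails

For a strictly proper loss, the minimax prediction is itself a forecast. It is the point of $Z$ that maximizes $\sum_jH(\eta_j)$, which is Shannon entropy in the case of log loss [GD04, AD24]. No choice of entropy can replace the algorithm above.

**Proposition 6.**

*(a) Fix any strictly proper loss with differentiable $H$. Its minimax forecast has arbitrarily large price on instances with two examples and one specialist.*

*(b) For infinitely many $n$, there is an instance with one specialist on which every forecast $\mathbf q\in Z$ has price $\Omega(\log n/\log\log n)$.*

Part (b) also rules out entropies tailored to the instance. To attain the optimal price, the predictor must sometimes publish probabilities that it knows cannot all be correct.

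### 2.4 Related Work and Technical Discussion

For a fixed loss, the game of [BF16] belongs to the robust Bayes theory of Grünwald and Dawid [GD04], developed for supervised learning in [FT16]. Recent work studies a related max-min criterion for aggregating calibrated forecasts [GLM26].

The classical result about several losses is due to Huber and Strassen [HS73]. When two hypotheses are described by 2-alternating capacities, one statistic gives minimax tests at every threshold. Our results need no such structure. Omnipredictors [GKRSW22] also serve many losses, but they are learned from one true distribution, whose conditional probabilities already serve every loss exactly. Here the existence of a good common forecast is itself the question.

Goel and Meyerson [GM06] find one feasible point that is within a logarithmic factor of optimal for all symmetric concave objectives. That is the adversary's side of our game, and our use of tail sums follows theirs. By Proposition 6(b), feasible points cannot give Theorem 2.

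By Lemma 1, every loss is a mixture of cost-weighted losses. It is not enough to do well on each of these separately. The adversary must use one $\eta$ for the whole mixture, so the value of a mixture can be far below the mixture of the values.

The algorithm deals with this by comparing each threshold's worst case with the single point $\eta^*$. Where the two are close, the costs of the private shortlists can all be charged to $\eta^*$. Where they are far apart, the value of the game is large enough to pay for the shared shortlists.

This balance, and the finite plane in Theorem 3, adapt ideas from universal set cover [JLNRS05]. The sum of logarithms is the proportional fairness objective [K97]. Merging solutions of doubling sizes is standard in simultaneous approximation [GP12].

## 3 Extensions

### 3.1 Many Labels and Unknown Covariate Shift

The case of unknown covariate shift is left open in [BF16, Sec. 3.1]. We treat it in full generality. Let $\mathcal X$ be a measurable space, and let $\mathcal P$ be *any* nonempty set of distributions on $\mathcal X\times[K]$.

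A loss is now a nonempty compact set $\mathcal A\subseteq[0,1]^K$ of actions, where action $a$ costs $a_y$ on label $y$. Its value, allowing randomized rules, is
$$V_{\mathcal A}=\inf_{a:\mathcal X\to\operatorname{conv}\mathcal A}\ \sup_{P\in\mathcal P}\ \mathbb E_P\,a_y(x).$$
A forecast assigns to each $x$ a probability vector $q(x)$ with positive entries. The user chooses an action minimizing $\langle q(x),a\rangle$. Let $R_{\mathcal A}(q)$ be the resulting expected loss under the worst $P\in\mathcal P$. Both parts below hold however ties are broken.

**Theorem 7.** *Fix $K\ge2$.*

*(a) For every $\mathcal P$ and every $\epsilon\in(0,\frac12)$, there is a forecast $q$ such that every loss satisfies*
$$R_{\mathcal A}(q)\le C_K\,\big(\log\tfrac1\epsilon\big)^{(K-1)/2}\,(V_{\mathcal A}+\epsilon).$$

*(b) For every sufficiently small $\epsilon$, there are finite $\mathcal X$ and $\mathcal P$ such that every forecast, even a random one, has a loss with*
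$$R_{\mathcal A}(q)\ge c_K\,\big(\log\tfrac1\epsilon\big)^{(K-1)/2}\,(V_{\mathcal A}+\epsilon).$$

With three or more labels, examples can no longer be ranked. The proof instead solves one game for each cost vector in a grid and merges the solutions by a fixed-point argument. The merging step is analogous to the K–J equivalence for tuples of Banach lattices [AK97].

### 3.2 Scope

Theorem 7 covers multiclass aggregation, worst-group loss and distributionally robust prediction. Taking $x$ to be a whole sample and $y$ the index of a composite hypothesis gives an approximate Huber–Strassen theorem for any $K$ hypotheses. For $K=2$, comparison with Theorems 2 and 3 shows that a known test set improves the optimal price by a factor $\Theta(\sqrt{\log\log(1/\epsilon)})$.

Our constants are large and have not been optimized. All guarantees concern loss, as in [BF16], rather than excess loss. For $K\ge3$ with a known test set, Theorem 7(a) applies, but we have not determined the exact order.

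## A Proofs and Supporting Results

### A.1 Proof of Theorem 2

We prove the theorem first and its two lemmas afterwards.

Fix a loss, with $\omega$ and $\alpha$ as in Lemma 1, and write $V=V_\ell$. Every $\eta\in Z$ satisfies $\sum_jH(\eta_j)\le nV$. By (1), it follows that
$$\sum_j\alpha(\eta_j)\le nV,\qquad \int\sum_jH_t(\eta_j)\,\omega(dt)\le nV.\tag{3}$$
Define
$$W=\sup_{\eta\in Z}\int_{(0,1/2]}\phi_t(\eta)\,\omega(dt),\qquad v_t=\max_{\eta\in Z}\phi_t(\eta),\qquad \phi_t^*=\phi_t(\eta^*).$$
For $\eta\in Z$, the point $\eta'=(\eta+\eta^0)/2\in Z$ satisfies $\eta_j/2\le\eta'_j\le3/4$ on $A$. So $H_t(\eta'_j)\ge\frac14\min\{\eta_j,t\}$ for $j\in A$ and $t\le\frac12$, and (3) gives
$$W\le4nV.\tag{4}$$

Now fix $\eta\in Z$. We bound the integral in (2), summed over $j\in A$, in four parts.

**False positives.** These occur only for $t\le\frac12$. A shortlist of size $s$ names at most $2s$ examples, and sizes at least double within each family. Hence $\#\{j:r_j\le s\}\le8s$ for every real $s\ge0$. Since $q_j\ge t$ implies $r_j\le3\beta(t)$, the cost at threshold $t$ is at most $24\,t\beta(t)$. By (1), $\int_{(0,1/2]}t\,\omega(dt)\le2H(\frac12)$. The total is therefore at most
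$$24\lambda W+48s_0H(\tfrac12).\tag{5}$$

**False negatives with $t\ge\frac12$.** Let $B=\sum_{j=1}^n\eta^0_j(1-\eta^0_j)$. First-order optimality of $\eta^0$ gives
$$\sum_{j=1}^n\big[\eta_j(1-\eta_j^0)^2+(1-\eta_j)(\eta^0_j)^2\big]\le B.$$
Thus $\eta(A)\le4B$. For $t\ge\frac12$ we have $H_t(u)\ge(1-t)u(1-u)$, so the cost at $t$ is at most $4(1-t)B\le4\sum_jH_t(\eta^0_j)$. By (3), the total is at most
$$4nV.\tag{6}$$

For the remaining two parts, let $t<\frac12$. Suppose $j$ is named by a computed shortlist of size at most $2\beta(t)$. Then $1\le r_j<3\beta(t)$, so $q_j>t$ by continuity of $\beta$. Every such shortlist $u$ therefore satisfies
$$\eta(\{j\in A:q_j\le t\})\le2\operatorname{miss}(u,\eta).\tag{7}$$
We also use two facts that hold for every $\eta'\in Z$. At most $\phi_t(\eta')/t$ of its coordinates in $A$ exceed $t$. If $s$ is at least the number of these coordinates, then $\tau_s(\eta')\le\phi_t(\eta')$.

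**False negatives with $t<\frac12$ and $v_t\le\lambda\phi^*_t$.** Every point of $Z$ has at most $d=\min\{n,\lfloor\beta(t)\rfloor\}$ coordinates in $A$ above $t$. Take the private shortlist $u$ of a size $s\in[d,2d]$. By the minimax theorem,
$$\operatorname{miss}(u,\eta)\le\max_{\eta'\in Z}\tau_s(\eta')\le v_t\le\lambda\phi_t^*.$$
By (7), these thresholds contribute at most
$$2\lambda W.\tag{8}$$

**False negatives with $t<\frac12$ and $v_t>\lambda\phi^*_t$.** Let $d$ be the number of coordinates of $\eta^*$ in $A$ above $t$. Let $k(t)$ be the least $k$ with $s_k\ge d$. Then
$$s_{k(t)}\le s_0+\lambda d\le\beta(t),\qquad \tau_{s_{k(t)}}(\eta^*)\le\phi^*_t<v_t/\lambda.$$
Let $T_k$ be the set of thresholds in this case with $k(t)=k$. Since $\phi_t$ is nondecreasing in $t$, each $t\in T_k$ satisfies
$$W\ge\omega([t,\tfrac12])\,v_t\ge\omega([t,\tfrac12])\,\lambda\,\tau_{s_k}(\eta^*).$$
Taking the supremum over $t\in T_k$ gives $\omega(T_k)\,\tau_{s_k}(\eta^*)\le W/\lambda$. By (7) and Lemma 5, these thresholds contribute at most
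$$2\sum_k\omega(T_k)\operatorname{miss}(u^k,\eta)\le2MW/\lambda.\tag{9}$$

The same four bounds hold for the complement of $A$, with the labels exchanged. Add (5), (6), (8) and (9) for both sides, apply (4), and bound the affine term by (3). This gives
$$R_\ell(\mathbf q)\le\big(208\lambda+16M/\lambda+9\big)V+96\,\epsilon H(\tfrac12),$$
which is the stated bound. The running time is verified below. ∎

**Proof of Lemma 5.** Let $I$ be the set of $k$ with $\max_Z\tau_{s_k}>0$. For $k\notin I$, the minimax theorem gives a shortlist $u^k$ whose missed mass is zero on all of $Z$.

Each $\tau_s$ is concave, continuous and nonnegative. So an average of maximizers makes all tails with $k\in I$ positive, and $\sum_{k\in I}\log\tau_{s_k}$ has a finite maximum at some $\eta^*\in Z$. For $\eta\in Z$ and $\theta\in(0,1)$, concavity and optimality give
$$\sum_{k\in I}\log\Big(1-\theta+\theta\,\frac{\tau_{s_k}(\eta)}{\tau_{s_k}(\eta^*)}\Big)\le0.$$
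Differentiating at $\theta=0$ yields
$$\sum_{k\in I}\frac{\tau_{s_k}(\eta)}{\tau_{s_k}(\eta^*)}\le|I|\le M.\tag{10}$$
The left side is the minimum, over $(u^k)_{k\in I}$, of $\sum_{k\in I}\operatorname{miss}(u^k,\eta)/\tau_{s_k}(\eta^*)$. This expression is affine in each player's variable, and both range over compact convex sets. By the minimax theorem, one choice of $(u^k)$ keeps it at most $M$ on all of $Z$. The lemma follows. ∎

**Running time.** Assume rational input. Finding $\eta^0$ is a convex quadratic program. Given $\eta^*$, the shortlists solve bilinear games over explicit polytopes, which are linear programs. Each $q_j$ solves a piecewise linear inequality in $t$.

It suffices to find $\eta^*$ with objective value within $1/6$ of the maximum. To see this, let $y_k$ be the ratio of its $k$th tail to the optimal one. By (10), $\sum_{k\in I}(y_k-1-\log y_k)\le1/6$, which forces every $y_k\ge\frac12$. Lemma 5 then holds with $2M$ in place of $M$.

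By (10) again, each optimal tail is at least $1/M$ times its maximum over $Z$. On that range, the logarithm has a concave piecewise linear approximation with error $1/(12M)$ and polynomially many pieces. Since $\tau_s(\eta)=\max_{t\ge0}[\phi_t(\eta)-st]$, this step is also a linear program of polynomial size.

**Proof of Lemma 1.** The function $H$ is the infimum of the finite affine functions $\ell(\cdot,g)$ with $|g|<1$. It is therefore concave and upper semicontinuous on $[0,1]$, and hence continuous. Let $\alpha$ be its chord between the endpoints, and let $\omega=-H''$ as a measure. Equation (1) is the representation of $H$ by the Green's function $H_t$.

For $q\in(0,1)$, the line $\ell(\cdot,g_\ell(q))$ supports $H$ at $q$. Every such line is obtained from (1) by replacing $H_t(u)$ with $t(1-u)$ for $t<q$, with $(1-t)u$ for $t>q$, and with a convex combination of these for $t=q$. This proves (2).

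For $q\in\{0,1\}$, pass to the limit in (2) at $u=0$ and $u=1$, using continuity of $\ell_\pm$ and $\int\min\{t,1-t\}\,\omega(dt)<\infty$. Both sides are affine in $u$. ∎

### A.2 Other Proofs

**Proof of Theorem 3.** Let $k$ be prime and put $Q=4k$. Number the points of $\mathbb F_k^2$ as $m=1,\dots,k^2$, and consider its $k^2$ nonvertical lines. Each line has $k$ points, each point lies on $k$ lines, and two lines share at most one point.

*The instance.* Point $m$ has a block $B_m$ of $Q^m$ examples. Divide it into $k$ equal parts $B_{m,r}$, one for each line $r\ni m$. Set $w_m=kQ^m$ and $t_m=Q^{-2m}/k$. Each line $r$ contributes the constraint
$$\sum_{m\in r}w_m\,\eta(B_m\setminus B_{m,r})\le1.\tag{11}$$
Adding the constraints of two lines through $m$ shows that $\eta(B_m)\le2/w_m$ on $Z$.

Let $\eta^r$ equal $Q^{-2m}$ on $B_{m,r}$ for each $m\in r$, and zero elsewhere. Then $\eta^r(B_{m,r})=1/w_m$. For $\eta^r$, the left side of (11) is zero on line $r$ and at most one on any other line. So $\eta^r\in Z$.

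Let $\omega_r$ have a smooth density, with mass $w_m$ inside $(t_m,2t_m)$ for each $m\in r$ and no other mass. Writing predictions as $q=(1+g)/2$, define the smooth proper loss
$$\ell^r_-=\int_0^qt\,\omega_r(dt),\qquad \ell^r_+=\int_q^1(1-t)\,\omega_r(dt).$$
Say that an example is *flagged* at $t$ if its prediction $q$ exceeds $t$.

*The values are small.* For the loss $\ell^r$, predict $2t_m$ on $B_{m,r}$ when $m\in r$. Predict $t_m$ on all other examples of each block $B_m$.

For $m\in r$ and $t\in(t_m,2t_m)$, the flagged examples are $B_{m,r}$ and the earlier blocks. There are at most $Q^m/k+2Q^{m-1}=3Q^m/(2k)$ of them. The total cost has three sources:

- False positives cost at most $w_m\cdot2t_m\cdot3Q^m/(2k)=3/k$ for each $m\in r$.
- False negatives in later blocks cost at most $w_m\sum_{m'>m}2/w_{m'}\le1/k$ for each $m\in r$.
- False negatives in $B_m$ itself cost at most $1$ when summed over $m\in r$, by (11).

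Hence $nV_{\ell^r}\le5$. Also $V_{\ell^r}>0$, because $H$ is positive at the nonzero coordinates of $\eta^r$.

*Every score fails on some line.* Fix $\mathbf s$. Let $D_m$ be the half of $B_m$ with the lowest scores, breaking ties by index. Let $\theta_{m,r}$ be the fraction of $B_{m,r}$ that lies in $D_m$, so that $\sum_{r\ni m}\theta_{m,r}=k/2$.

Consider any nondecreasing $\psi$, the labels $\eta^r$, a point $m\in r$, and $t\in(t_m,2t_m)$. If some example of $D_m$ is flagged, then so is all of $B_m\setminus D_m$. The cost at $t$ is then at least
$$\frac{t_m}2\cdot\frac{Q^m}2=\frac1{4w_m}.$$
Otherwise all of $D_m\cap B_{m,r}$ is missed, at a cost of at least $\theta_{m,r}/(2w_m)$. In both cases the cost is at least $\theta_{m,r}/(4w_m)$.

Integrating against $\omega_r$, the total loss is at least $\frac14\sum_{m\in r}\theta_{m,r}$. The average of this quantity over the lines is $k/8$. Hence, also for random $\mathbf s$, some line has expected total loss at least $k/8$. This is at least $k/40$ times $nV_{\ell^r}$.

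The construction uses at most $2(4k)^{k^2}$ examples. For large $n$, Bertrand's postulate gives a prime $k=\Omega(\Lambda(n))$ for which this is at most $n$. Pad the instance with examples forced to have $\eta_j=0$ by one more constraint. Predicting $q=0$ on them costs nothing, so both bounds are unchanged. There are $k^2+1=O(\log n)$ constraints. ∎

**Proof of Proposition 6.** (a) The function $H$ is strictly concave. Exchanging the labels if necessary, choose $u\in(0,1)$ with $H'(u)>0$. For small $\delta<u$, impose the single constraint
$$H'(\delta)(\eta_1-\delta)+H'(u)(\eta_2-u)\le0.$$
The forecast $(\delta,u)$ has total loss at most $H(\delta)+H(u)$ throughout $Z$. Any other forecast does strictly worse against $\eta=(\delta,u)$, so this is the minimax forecast.

The point $(a,0)$ with $a=uH'(u)/H'(\delta)$ is feasible. Against it, the forecast has total cost at least $(1-2\delta)a$ under the cost-weighted loss with $t=2\delta$. Predicting $+1$ on both examples always costs at most $4\delta$. Since $\delta H'(\delta)\le H(\delta)-H(0)\to0$, we have $a/\delta\to\infty$.

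(b) For $k\ge2$, take blocks $B_1,\dots,B_k$ with $|B_m|=k^m$, and the single constraint $\sum_mk^m\eta(B_m)\le1$. If $\mathbf q\in Z$, then some block has $k^m\mathbf q(B_m)\le1/k$. Some $j\in B_m$ therefore has $q_j\le k^{-2m-1}$.

Use the cost-weighted loss with $t=2k^{-2m-1}$. The adversary can set $\eta_j=k^{-m}$, which costs the forecast at least $k^{-m}/2$. Predicting $+1$ exactly on $B_1,\dots,B_m$ costs at most $2k^mt+k^{-m-1}=5k^{-m-1}$. The price is thus at least $k/10$, while $n\le2k^k$. ∎

### A.3 Proofs from Section 3

We use the KKM lemma [KKM29] in the following form. Let $G_1,\dots,G_K$ be closed subsets of the probability simplex in $\mathbb R^K$. Suppose that each point $q$ of the simplex lies in $G_i$ for some $i$ with $q_i>0$. Then $\bigcap_iG_i\ne\emptyset$.

**Proof of Theorem 7(a).** Let $J=\lceil\log_2(K/\epsilon)\rceil$, and define the grid
$$\mathcal C=\big\{c\in\{0,2^{-J},\dots,\tfrac12,1\}^K:\ \max_ic_i=1\big\}.$$
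It has $M\le K(J+2)^{K-1}$ elements. For bounded measurable $f:\mathcal X\to\mathbb R_+^K$, put
$$\|f\|=\sup_{P\in\mathcal P}\mathbb E_Pf_y(x)+\epsilon\sup_{x,i}f_i(x).$$
This functional is monotone, subadditive and positively homogeneous.

Let $\mathcal G$ be the set of $\gamma\in\mathbb R_+^{\mathcal C}$ for which some $f$ with $\|f\|\le1$ satisfies $\langle c,f(x)\rangle\ge\gamma_c$ for all $x$ and $c$. This set is convex and bounded, and it contains a positive vector. Let $\gamma^*$ maximize $\sum_c\log\gamma_c$ over its closure, and let $\bar\gamma_c=\sup_{\gamma\in\mathcal G}\gamma_c$.

Choose functions $f^*$ and $f^c$ with $\|f^*\|,\|f^c\|\le1$ such that, for all $x$ and $c$,
$$\langle c,f^*(x)\rangle\ge\gamma^*_c/2,\qquad\langle c,f^c(x)\rangle\ge\bar\gamma_c/2.$$
Call $c$ *shared* if $\bar\gamma_c\le\sqrt M\gamma^*_c$, and *private* otherwise.

*The forecast.* Fix $x$. By averaging, each $c$ can be given a color $i\in[K]$ such that
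$$c_if^*_i(x)\ge\frac{\gamma^*_c}{2K}\quad\text{if $c$ is shared},\qquad c_if^c_i(x)\ge\frac{\bar\gamma_c}{2K}\quad\text{if $c$ is private}.\tag{12}$$
Use the least such $i$, and note that $c_i>0$.

For a probability vector $q$, write $\hat q=q/\max_iq_i$. Round $\hat q$ down coordinatewise to a point of $\mathcal C$, and give $q$ the color of that point. The closures of the color classes satisfy the hypothesis of the KKM lemma. Let $q(x)$ be a common point, chosen to depend only on the coloring of $\mathcal C$. There are finitely many colorings, so $q$ is measurable.

For every label $i$, there is then a point $c\in\mathcal C$ of color $i$ with
$$c\le\hat q(x)\le2c+2^{-J}\mathbf 1.\tag{13}$$
In particular, all entries of $q(x)$ are positive.

*What the value controls.* Fix a loss $\mathcal A$, and put
$$h(c)=\epsilon+\min_{a\in\mathcal A}\langle c,a\rangle,\qquad U=V_{\mathcal A}+3\epsilon.$$
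Any rule $a(\cdot)$ satisfies $\langle c,a(x)+\epsilon\mathbf 1\rangle\ge h(c)$. Moreover, $\|a+\epsilon\mathbf 1\|$ is at most the worst-case loss of the rule plus $3\epsilon$. Hence $h/U$ lies in the closure of $\mathcal G$. The definition of $\bar\gamma$ and first-order optimality of $\gamma^*$ give
$$h(c)\le U\bar\gamma_c,\qquad\sum_c\frac{h(c)}{\gamma_c^*}\le MU.\tag{14}$$

*The loss of the forecast.* Let $a(x)$ be a best response to $q(x)$. Given $i$, take $c$ as in (13). Since $\mathcal A\subseteq[0,1]^K$ and $K2^{-J}\le\epsilon$,
$$c_ia_i(x)\le\langle\hat q(x),a(x)\rangle=\min_{a\in\mathcal A}\langle\hat q(x),a\rangle\le2h(c).$$
If $c$ is shared, (12) and (14) give $a_i(x)\le4K\sqrt M\,Uf_i^*(x)$. If $c$ is private, (12) gives $a_i(x)\le4K\,h(c)f^c_i(x)/\bar\gamma_c$. Therefore, pointwise,
$$a\le4K\Big(\sqrt M\,Uf^*+\sum_{c\text{ private}}\frac{h(c)}{\sqrt M\,\gamma_c^*}\,f^c\Big).$$
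Applying $\|\cdot\|$ and (14) yields $R_{\mathcal A}(q)\le8K\sqrt M\,(V_{\mathcal A}+3\epsilon)$. ∎

**Proof of Theorem 7(b).** Define
$$\mathbb L=\Big\{v\in\mathbb Z^K:\sum_iv_i=0\Big\},\qquad X=\{x\in\mathbb L:\|x\|_\infty\le J\}.$$
Put $M=|X|=\Theta_K(J^{K-1})$, $k=\lceil\sqrt M\rceil$ and $D=M4^J$. Take $J$ as large as possible subject to $D^{-2}\ge\epsilon$. Then $J=\Theta_K(\log(1/\epsilon))$.

Let $\kappa(v)=2^{\min_iv_i}$. On $\mathbb L$ we have $\kappa(v)\le2^{-\|v\|_\infty/K}$, so $S=\sum_{v\in\mathbb L}\kappa(v)$ is finite and depends only on $K$.

*Partitions with small overlaps.* Choose $\pi_i(x)\in[k]$ independently and uniformly, for $i\in[K]$ and $x\in\mathbb L$. For $x\in X$ and each triple $(i,j,v)$ with $(j,v)\ne(i,0)$, let
$$N_{ijv}(x)=\#\{x'\in X:\ \pi_i(x')=\pi_i(x),\ \ \pi_j(x'+v)=\pi_j(x+v)\}.$$
When $x'\ne x$, the two equalities compare different pairs of independent uniform variables. They hold together with probability $k^{-2}$, so $\mathbb EN_{ijv}(x)\le2$.

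Call $x$ *good* if $\sum_{i,j,v}\kappa(v)N_{ijv}(x)\le4K^2S$, where the sum is over these triples. By Markov's inequality, we can fix $\pi$ so that at least $M/2$ points are good.

*The instance.* Let $\mathcal X=X\cup\{\star\}$. For $j\in[K]$ and $d\in[k]$, let $P_{j,d}$ put mass $4^{x_j}/D$ on $(x,j)$ for every $x\in X$ with $\pi_j(x)=d$. It puts the remaining mass on $(\star,1)$. Let $\mathcal P$ consist of these distributions.

Each pair $(i,d)$ also defines a loss. Let $T$ be the set of good points with $\pi_i(x)=d$. An action is a map $e:T\to[K]$, and its cost on label $y$ is
$$\frac1{2D}\sum_{x\in T:\ e(x)=y}\xi_y\,4^{-x_y}\ \in[0,1],$$
where $\xi_i=1$ and $\xi_y=2$ for $y\ne i$.

*The values are small.* On input $\star$, play $e\equiv2$, which costs nothing. On input $x'\in X$, let $e(x)$ be a coordinate that minimizes $v=x'-x$. When $v=0$, choose it different from $i$.

Under $P_{j,d'}$, the pair $(x,x')$ contributes only if $e(x)=j$ and $\pi_j(x')=d'$. Its contribution is then at most $4^{v_j}/D^2=\kappa(v)^2/D^2$. So the expected loss is at most
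$$\frac1{D^2}\sum_{v:\,(j,v)\ne(i,0)}\kappa(v)^2\ \#\{x\in T:\pi_j(x+v)=d'\}.$$
Each nonzero count is at most $N_{ijv}(x)$ for some good $x$, and hence at most $4K^2S/\kappa(v)$. Each of these losses therefore has
$$V_{\mathcal A}+\epsilon\le(4K^2S^2+1)/D^2.\tag{15}$$

*Every forecast fails on some loss.* For a good point $x$, let $i$ minimize $q_i(x)4^{-x_i}$, and let $d=\pi_i(x)$. For the loss $(i,d)$, every best response to $q(x)$ has $e(x)=i$, because $q(x)$ is positive and the other labels carry the factor $2$. Under $P_{i,d}$, this contributes $1/(2D^2)$ to the expected loss.

There are at least $M/2$ good points and $Kk$ pairs $(i,d)$. Averaging over the pairs, and over any randomness in the forecast, gives a loss with
$$R_{\mathcal A}(q)\ge\frac{M}{4KkD^2}\ge\frac{\sqrt M}{8KD^2}.$$
Comparison with (15) gives a factor $\Omega_K(\sqrt M)=\Omega_K\big(\log^{(K-1)/2}(1/\epsilon)\big)$. ∎
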